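# Memory and Sampling Limits of Model-Free Incremental Regulation with an Unknown Orthonormal Input Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental control based on time delay estimation relies on fast sampling in place of an identified model. This paper determines how much information a controller must nevertheless keep. We study deterministic sample-and-hold control, with a small period $L$, of $\dot x=f(x)+gu+d(t)$. Here $f$ and $d$ are bounded and Lipschitz, and $g$ is an unknown constant $n\times m$ matrix with orthonormal columns.

For $n=m$ and $Cm\log(1/L)\le S\le m^2$, the best ultimate bound on the state with $S$ bits of writable memory has order $(Lm^2/S)^2$.

For $n>m$, the task is to keep the actuated part of the state ultimately within $r$ whenever the other part is ultimately within $1$. For $C_nL^2\le r\le L$ and bounded inputs, this takes $m(n-m)\log_2(L/r)$ bits of offline tuning, up to a term independent of $L$ and $r$. It takes twice as many bits of memory, up to $O(n\log(1/L))$.

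The lower bounds cover every control law in this model, including sampled implementations of incremental adaptive dynamic programming.

## 1 Introduction

Time delay estimation (TDE) replaces the unknown part of a plant by its most recent measured value [2]. Li, Wang, Liu, Liu and Buss [1] combine TDE with a learned critic to obtain incremental adaptive dynamic programming (IADP). Earlier incremental designs identify the input matrix by recursive least squares [3]. IADP instead uses a high sampling rate and one tuned matrix $\bar g$, whose pseudoinverse extends the method to plants with fewer inputs than states. The analysis in [1] gives a residual set, but does not relate its size to the sampling period or to the information in $\bar g$. This raises the question of how far sampling can replace identification.

Existing limits do not answer it. Sampled-data limitations [4] leave memory unrestricted, and data-rate theorems [5] restrict communication. The closest results concern transpose-free linear algebra, since a plant reveals $gu$ but never $g^\top y$. Dereziński, Epperly and Meyer [6] prove that solving one large orthogonal $m\times m$ system takes at least $m/2$ such products. Halikias, Hochstenbach and Townsend [7] give related obstructions for least squares. Those solvers start with no information about the particular matrix. A regulator may be tuned beforehand, may learn for arbitrarily long, and may store data in the digits of the plant state.

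For the plants and controllers of Section 2 and small $L$, the contributions are as follows.

1. For $n=m$, we determine the optimal residual radius up to absolute constants when $Cm\log(1/L)\le S\le m^2$ (Theorems 1 and 3). In this range, halving the memory is equivalent, up to constants, to halving the sampling rate. The matching controller uses a large fixed table. A controller without a table loses only logarithmic factors (Theorem 4).
2. For $n>m$, we determine the tuning and memory needed to regulate the actuated state, with the error terms given in the abstract (Theorems 2 and 5). Without tuning, no amount of memory gives better than first-order accuracy in $L$.

Several ideas are borrowed. The first law is an analogue of the tradeoff of Hellman [8] and Yao [9] for inverting permutations, and it uses their cycle and many-instance ideas. Section 4.3 uses the block Krylov–Hankel factorization of exact linear algebra [10]. Here both constructions must survive the errors that the disturbance adds to every measurement. Lemma 1 adapts the locking sequences of Blum and Blum [11], and Section 4.4 uses coding with side information [12].

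Section 2 formulates and transforms the problem. Section 3 proves the lower bounds, Section 4 constructs the controllers, and Section 5 concludes.

*Notations.* Norms are Euclidean or operator norms, and $\log=\log_2$. The positive constants $c,C$ and those in $O(\cdot)$ are absolute; a subscript $n$ allows dependence on the dimensions. The standard basis vectors are $\mathbf e_j$. We write $t_k=kL$, $D=m(n-m)$ and $\operatorname{sat}(a)=a/\max(1,\|a\|)$.

## 2 Problem formulation

### 2.1 Plants and finite-memory controllers

Consider
$$\dot x=f(x)+gu+d(t),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m .$$

**Assumption 1.** The matrix $g$ is constant and $g^\top g=I$. The functions $f$ and $d$ are $1$-Lipschitz and have norm at most $1$. Each input component is bounded in magnitude by a given $\beta\ge4$.

Put $z=g^\top x$ and $x_\perp=x-gz$. Then $\|x\|^2=\|z\|^2+\|x_\perp\|^2$. When $f=0$, the input has no effect on $x_\perp$.

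**Definition 1.** A controller with $S$ bits of *memory* is a sequence of Borel maps
$$(s_{k+1},u_k)=\pi_k\big(s_k,x(t_k),\dot x(t_k^-)\big),\qquad s_k\in\{0,1\}^S,$$
where $u=u_k$ on $[t_k,t_{k+1})$ and $\dot x(0^-)=0$ by convention. The maps do not depend on the plant. The controller has $B$ bits of *tuning* if $s_0$ is a function of $(f,g)$ with at most $2^B$ values. The argument of $\pi_k$ is called a *configuration*.

**Problem 1.** A controller has *radius* $r$ if, for every plant satisfying Assumption 1 and every initial state,
$$\limsup_{t\to\infty}\|x_\perp(t)\|\le1\quad\Longrightarrow\quad\limsup_{t\to\infty}\|z(t)\|\le r .$$
Find the least $S$ and $B$ for which radius $r$ is attainable.

For $n=m$, the requirement is simply $\limsup\|x\|\le r$.

**Remark 1.** These plants belong to the class of [1], so the lower bounds apply to that class as well. In a sample-and-hold implementation of IADP, $B$ counts the plant-dependent digits of $\bar g$ and of other tuned parameters. The memory also contains the critic weights, the delayed signals and the experience buffer.

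We use two profiles on $[0,1]$:
$$\phi(s)=3s^2-2s,\qquad \psi(s)=s(1-s).$$
The first is $4$-Lipschitz, with $|\phi|\le1$, $\phi(0)=0$, $\phi(1)=1$ and integral $0$. The second is $1$-Lipschitz, vanishes at both ends and has integral $1/6$.

**Remark 2.** Every controller has $r\ge L^2/6$. On each sampling interval, the two disturbances $\pm L\psi((t-t_k)/L)g\mathbf e_1$ lead to values of $z(t_{k+1})$ that are $L^2/3$ apart.

### 2.2 Problem transformation to finite test runs

Throughout this subsection and Section 3, $f=0$.

A *test run* from a configuration $\sigma$ at $t_k$ is a closed-loop trajectory on $[t_k,t_N]$, $N>k$, that starts at the state in $\sigma$ and evaluates $\pi_k$ at $\sigma$. Its disturbance must be $\frac15$-Lipschitz with $d(t_k)=0$, and $\|d\|,\|x_\perp\|\le\frac1{10}$ must hold throughout.

Call $\sigma$ *safe for $g$ at $t_k$* if its state has $\|x_\perp\|\le L^2$ and every test run from it has $\|z(t_i)\|\le2r$ for $k\le i\le N$.

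**Lemma 1.** *Let $L\le1/100$, and let a controller have radius $r\ge L^2$. There is a set $\Sigma$ of at most $2^S(Cr/L^2)^{2n}$ configurations with the following property. For every $g$ and all sufficiently large $k$, some $\sigma\in\Sigma$ is safe for $g$ at $t_k$.*

*Proof.* Fix $g$ and $x(0)=0$. A *segment* is a $1$-Lipschitz disturbance on some $[0,t_i]$ along which $\|d\|,\|x_\perp\|\le1$. It is *closed* if it ends with $d=x_\perp=0$.

A segment ending with $\|d\|,\|x_\perp\|\le\frac1{10}$ has a closed extension. Indeed, take the cubic $X$ with $X(0)=x_\perp$, $X'(0)=d$ and $X(1)=X'(1)=0$. It satisfies $\|X\|,\|X'\|,\|X''\|\le1$ on $[0,1]$. Append $X'$, and then zero.

There is a closed segment such that all its closed extensions satisfy $\|z\|\le2r$ after its end. Otherwise, repeated extension would give an admissible disturbance with $\|x_\perp\|\le1$ and $\limsup\|z\|\ge2r$.

Extend this segment by zero up to $t_k$, where $t_{k-1}$ lies beyond its end. On $[t_{k-1},t_k]$, the state is affine in time and has norm at most $2r$. Hence $\|\dot x(t_k^-)\|\le4r/L$. Now replace the disturbance on this interval by
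$$d(t_{k-1}+sL)=L\big(\phi(s)a+\psi(s)b\big),\qquad \|a\|,\|b\|\le\tfrac15 .$$
This is $1$-Lipschitz and does not change $u_{k-1}$. It shifts $x(t_k)$ by $L^2b/6$ and $\dot x(t_k^-)$ by $La$.

Choose $a,b$ to move these two vectors into a fixed $L^2/30$-net of the ball of radius $2r$ and a fixed $L/5$-net of the ball of radius $4r/L$. Let $\Sigma$ be the product of $\{0,1\}^S$ with the two nets. It has the stated size, and the configuration $\sigma$ reached has $\|x_\perp\|\le L^2$.

Given a test run from $\sigma$, add $L\phi(1-s)a$ to its disturbance on the first sampling interval. The sum is a $1$-Lipschitz continuation of our segment. The added term has integral zero and vanishes at $t_{k+1}$, so it changes no later sample. The resulting segment has a closed extension, and therefore $\|z(t_i)\|\le2r$. ∎

## 3 Lower bounds

### 3.1 Fully actuated plants

**Theorem 1.** *Let $n=m$, $L\le1/(100m)$ and $L^2\le r\le(mL)^2$. Every controller of radius $r$, tuned or not, satisfies*
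$$S\ge\frac{m^2L}{120\sqrt r}-2m\log\frac{Cr}{L^2}.$$

*Proof.* Put $T=\lceil29\sqrt r/L\rceil\le30\sqrt r/L$ and $K=\lfloor m/(4T)\rfloor$. It suffices to show $|\Sigma|\ge2^{mK}$, and we may assume $K\ge1$.

Consider a test run of $K$ blocks, each of $T$ samples. In block $j$, let $d$ be $\mathbf e_j$ times the tent function with slopes $\pm\frac15$. Its height is $TL/10\le\frac1{10}$, and its area is $(TL)^2/20$.

Fix $\sigma$ and $k$, and draw $g$ from Haar measure on the orthogonal group. Each input is a Borel function of the earlier products $gu_i$. Orthonormalize the inputs as they arrive, inserting a new orthogonal direction whenever one is dependent. Given the earlier images under $g$, the next image is uniform on the unit sphere of their orthogonal complement [6, Theorem 3.1]. Thus all the $gu_i$ lie in a uniformly distributed subspace $Y$ of dimension $KT$.

Suppose $\|x\|\le2r$ at all sampling instants. The displacement over block $j$ is $Lg\sum_iu_i+(TL)^2\mathbf e_j/20$, so
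$$\operatorname{dist}(\mathbf e_j,Y)\le\frac{80r}{(TL)^2}\le\frac1{10},\qquad j=1,\dots,K. \tag{1}$$

To bound the probability of (1), use rotation invariance to fix $Y$ and make the $\mathbf e_j$ a random orthonormal frame. Given its predecessors, $\mathbf e_j$ is uniform on the sphere of a space of dimension $a\le m$. The part of that space orthogonal to $Y$ has dimension $b\ge m-KT-K\ge m/2$.

For $\theta<1$, the squared projection of $\mathbf e_j$ onto this part is at most $\theta b/a$ with probability at most $(e\theta)^{b/2}$ [13, Lemma 2.2]. Take $\theta=1/50$. Each condition in (1) then has conditional probability at most $(e/50)^{m/4}\le2^{-m}$. Hence (1) has probability at most $2^{-mK}$.

Let $E_k$ be the Borel set of matrices $g$ for which the samples of this run stay within $2r$ for some $\sigma\in\Sigma$. Its measure is at most $|\Sigma|2^{-mK}$. By Lemma 1, every $g$ belongs to $E_k$ for all large $k$. Fatou's lemma gives $|\Sigma|2^{-mK}\ge1$. ∎

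### 3.2 Underactuated plants

For $n>m$, the controller must also locate the range of $g$. The next lemma shows that a disturbance can hide small changes of $g$.

**Lemma 2.** *Consider a run of $(g,d)$ from a configuration at $t_k$, with all $\|u_i\|\le\Gamma$. Let $\|g-g'\|\Gamma\le L/80$. There is a $\frac1{10}$-Lipschitz function $d_1$, with $d_1(t_k)=0$ and $\|d_1\|\le L$, such that $(g',d+d_1)$ produces the same inputs and samples from that configuration. The two states differ by at most $L^2$ at all times.*

*Proof.* Set $u_{k-1}=0$ and define
$$\tilde u(t_i+sL)=u_i+(u_{i-1}-u_i)\phi(1-s),\qquad d_1=(g-g')\tilde u .$$
The function $\tilde u$ starts at zero, is $8\Gamma/L$-Lipschitz and has norm at most $3\Gamma$.

Under equal inputs, the two velocities differ by $(g-g')(\tilde u-u)$. This difference has norm at most $L$. It has integral zero on each sampling interval and vanishes at the right endpoint. By induction, all measurements and inputs coincide. ∎

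**Theorem 2.** *Let $n>m$, $L\le1/100$ and $L^2\le r\le L$. Every controller of radius $r$ satisfies*
$$B\ge D\log\frac{cL}{\beta\sqrt m\,r},\qquad S\ge2D\log\frac{cL}{r}-2n\log\frac{Cr}{L^2}.$$

*Proof.* Given $\Gamma\ge L$, put $\varrho=L/(320\Gamma)$. In the ball $\|A\|\le\varrho$ of $\mathbb R^{(n-m)\times m}$, take a maximal set with mutual distances greater than $600r$. Let $\mathcal G(\Gamma)$ consist of the corresponding matrices
$$g_A=\begin{bmatrix}I\\A\end{bmatrix}(I+A^\top A)^{-1/2}.$$
Comparing volumes gives
$$|\mathcal G(\Gamma)|\ge\big(cL/(\Gamma r)\big)^D. \tag{2}$$
Since $\|g_A-g_0\|\le2\varrho$, any two members satisfy $\|g-g'\|\Gamma\le L/80$.

The rows of $(I+AA^\top)^{-1/2}[-A\ \ I]$ form an orthonormal basis of $\ker g_A^\top$. The product of this matrix with $g_{A'}$ is
$$(I+AA^\top)^{-1/2}(A'-A)(I+A'^\top A')^{-1/2},$$
whose norm is at least $\|A'-A\|/2$. Thus, for distinct members $g,g'$, there is a unit vector $w$ with
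$$g^\top w=0,\qquad \|g'^\top w\|/60>5r. \tag{3}$$
Let $d(t)=\psi(t-t_k)w/10$ for one time unit, and zero afterwards. This disturbance is $\frac1{10}$-Lipschitz and has norm at most $\frac1{40}$. In plant $g$, it moves $x_\perp$ by $w/60$ and leaves $\dot z=u$.

*The tuning bound.* Take $\Gamma=\beta\sqrt m$, $k=0$ and $x(0)=0$. Suppose distinct $g,g'\in\mathcal G(\Gamma)$ receive the same $s_0$. The run of $(g,d)$ satisfies $\limsup\|x-w/60\|\le r$.

Lemma 2 gives an admissible run $x'$ of $g'$ with $\limsup\|x'-w/60\|\le2r$. Its norm is ultimately below $1$, but (3) gives $\liminf\|g'^\top x'\|>3r$. This contradicts the radius. Hence $2^B\ge|\mathcal G(\Gamma)|$, and (2) gives the first bound.

*The memory bound.* Take $\Gamma=4r/L$, and choose $k$ so large that Lemma 1 applies to every member of $\mathcal G(\Gamma)$. Suppose one configuration is safe for distinct members $g,g'$.

Run $(g,d)$ from it until a time $t_N\ge t_k+1$. This is a test run. Since $\dot z=u$, safety gives $\|u_i\|\le\Gamma$ and $\|z\|\le2r$ throughout. Also $\|x(t_N)-w/60\|\le3r$.

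The run of $g'$ supplied by Lemma 2 has norm at most $\frac1{60}+4r\le\frac1{10}$, so it is a test run too. It ends at the same state, where (3) gives $\|g'^\top x(t_N)\|>2r$. This contradicts safety. Hence $|\Sigma|\ge|\mathcal G(\Gamma)|$, which gives the second bound. ∎

## 4 Matching incremental controllers

### 4.1 Incremental control with probing

Assume $L\le c/n$. Working vectors are stored rounded toward zero, with error at most $L^2$. A vector of dimension $O(n)$ and norm at most $L^{-O(1)}$ then takes $O(n\log(1/L))$ bits.

The controllers keep a baseline input with $\|\bar u\|\le3$ and always apply $\|u\|\le4$. Thus $\|\dot x\|\le6$, and $F(t)=f(x(t))+d(t)$ is $7$-Lipschitz.

A *probe* of $q$ at amplitude $\alpha$, where $\alpha\|q\|\le1$, applies $\bar u$ for one sample and $\bar u+\alpha q$ for the next. The difference of the measured velocities, divided by $\alpha$, equals $gq$ up to an error of $8L/\alpha$.

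The controllers work in *rounds* $[\tau_j,\tau_j+h]$, where $h$ is a multiple of $L$. The first sample applies $\bar u_j$ and yields
$$y_j=\dot x\big((\tau_j+L)^-\big),\qquad p_j=x(\tau_j+L)+(h-L)y_j .$$
The remaining samples are used to compute an increment $v_j$. The next baseline is the rounded projection of $\bar u_j+v_j$ onto the ball of radius $3$.

**Lemma 3.** *Let $h+\varepsilon\le c$. Suppose that from some time on the rounds are consecutive, all inputs of round $j$ are within $\varepsilon$ of $\bar u_j$, and*
$$\|v_j+\operatorname{sat}(g^\top p_j/h)+g^\top y_j\|\le\tfrac1{20}\big(\|\operatorname{sat}(g^\top p_j/h)\|+\|g^\top y_j\|\big)+\varepsilon. \tag{4}$$
*Then $\limsup\|z\|\le Ch(h+\varepsilon)$.*

*Proof.* Put $\kappa=h+\varepsilon$, $\zeta_j=z(\tau_j)/h$ and $w_j=g^\top y_j+\operatorname{sat}\zeta_j$. Note that $\|w_j\|\le6$. During round $j$ we have $\dot x=y_j+O(\kappa)$. Therefore $\zeta_{j+1}=g^\top p_j/h+O(\kappa)$ and
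$$\|\zeta_{j+1}\|\le\max(\|\zeta_j\|-1,0)+\|w_j\|+O(\kappa). \tag{5}$$

The ideal next baseline is
$$u_j^*=\bar u_j-\operatorname{sat}(g^\top p_j/h)-g^\top y_j=-\operatorname{sat}(g^\top p_j/h)-g^\top F(\tau_j+L).$$
It has norm at most $3$, so projection does not increase the distance to it. Moreover, $w_{j+1}=\bar u_{j+1}-u_j^*+O(\kappa)$. By (4),
$$\|w_{j+1}\|\le\tfrac1{20}\big(\|\operatorname{sat}\zeta_{j+1}\|+\|\operatorname{sat}\zeta_j\|+\|w_j\|\big)+O(\kappa). \tag{6}$$

Let $\bar w$ and $\bar\zeta$ be the upper limits of $\|w_j\|$ and $\|\zeta_j\|$. From (6), $\bar w\le2/19+O(\kappa)$. Hence (5) eventually gives $\|\zeta_j\|\le1$. It follows that $\bar\zeta\le\bar w+O(\kappa)$ and $\bar w\le(2\bar\zeta+\bar w)/20+O(\kappa)$. Both are therefore $O(\kappa)$. Finally, $\dot z=O(\kappa)$ within each late round. ∎

### 4.2 Fully actuated plants

If $(gQ)^T\approx I$, then $g^{-1}\approx Q(gQ)^{T-1}$. The plant thus inverts itself when each measured velocity increment is fed back as the next input increment. Specifying such a $Q$ takes far fewer bits than specifying $g$.

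**Lemma 4.** *Let $T$ divide $M$. There is a set $\mathcal Q$ of unitary $M\times M$ matrices with $\log|\mathcal Q|\le C(M^2/T+M\log 2M)$ such that every unitary $G$ satisfies $\|(GQ)^T-I\|\le\frac1{50}$ for some $Q\in\mathcal Q$.*

*Proof.* Put $\ell=M/T$, $\gamma=1/200$ and $\mu_a=e^{\mathrm i\gamma a/\ell}$ for $1\le a\le\ell$. The $M$ roots of $P(\lambda)=\prod_a(\lambda^T-\mu_a)$ lie on the unit circle, at mutual distances at least $\gamma/(2M)$. At a root with $\lambda^T=\mu_a$,
$$|P'(\lambda)|=T\prod_{b\ne a}|\mu_a-\mu_b|\ge\Big(\frac{\gamma}{2\ell}\Big)^{\ell-1}(a-1)!\,(\ell-a)!\ge\Big(\frac\gamma{4e}\Big)^{\ell-1}.$$

By Weyl's formula [14], the eigenangles of a Haar unitary matrix $U$ have density
$$\frac1{M!\,(2\pi)^M}\prod_{i\ne j}|\lambda_i-\lambda_j| .$$
At the roots of $P$, the product equals $\prod_i|P'(\lambda_i)|$.

Move each angle by at most $\rho=\gamma/(4M^2)$. Each distance retains at least a fraction $1-1/M$ of its value, so the product retains at least a fraction $e^{-M}$. The moved points satisfy $|\lambda^T-1|\le\frac1{100}$. Summing over the $M!$ disjoint orderings gives
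$$\Pr\big(\|U^T-I\|\le\tfrac1{100}\big)\ge\omega:=\Big(\frac{\rho}{\pi e}\Big)^M\Big(\frac\gamma{4e}\Big)^{M(\ell-1)} .$$

The unitary group has a $1/(100T)$-net with at most $(201T)^{2M^2}$ points. Draw $\lceil\omega^{-1}(1+2M^2\ln(201T))\rceil$ independent Haar matrices $Q$. By a union bound, with positive probability every net point $G'$ has $\|(G'Q)^T-I\|\le\frac1{100}$ for one of them. The bound $\|(GQ)^T-(G'Q)^T\|\le T\|G-G'\|$ finishes the proof. ∎

The exponent $M^2/T$ is suggested by Rains's description of powers of Haar matrices [15].

**Theorem 3.** *Let $n=m$, $L\le c/m$ and $CL^2\le r\le(mL)^2$. There is a controller of radius $r$ with $B=0$ and*
$$S\le C\big(m^2L/\sqrt r+m\log(1/L)\big).$$

*Proof.* Let $T\le m$ and $M\in[m,2m)$ be powers of two, and put $G=g\oplus I_{M-m}$. Set $\alpha=10^4TL$. For $q\in\mathbb C^M$ with $\|q\|\le2$, two real probes evaluate $Gq$. The error, including rounding, is at most $17L/\alpha\le\eta:=1/(500T)$.

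The controller stores an index into $\mathcal Q$, starting at the first entry. In each round it stores $\Delta=-\operatorname{sat}(p_j/h)-y_j$. If $\Delta=0$, it idles and returns $v_j=0$. Otherwise it computes
$$b_0=\Delta/\|\Delta\|,\qquad q_i=Qb_{i-1},\qquad b_i=\text{measured value of }Gq_i\quad(1\le i\le T).$$
Unitarity gives $\|q_i\|\le2$ and $\|b_T-(GQ)^Tb_0\|\le\frac1{500}$.

If $\|b_T-b_0\|>\frac1{40}$, the controller rejects $Q$, advances the index and returns zero. Otherwise $v_j$ is $\|\Delta\|$ times the real part of the first $m$ coordinates of $q_T$. In that case $\|gv_j-\Delta\|\le\|\Delta\|/20$, so (4) holds with $\varepsilon=2\alpha$.

An entry supplied by Lemma 4 is never rejected, so there are finitely many rejections. Lemma 3, with $h=(4T+1)L$, gives radius $C_1(TL)^2$ for some absolute $C_1\ge1$. Take the largest power of two $T$ with $C_1(TL)^2\le r$. The memory holds the index, a counter and a bounded number of vectors. ∎

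**Remark 3.** Theorems 1 and 3, with Remark 2, show that the optimal radius lies between two absolute multiples of
$$(Lm^2/S)^2\qquad\text{when } L\le c/m\text{ and } Cm\log(1/L)\le S\le m^2 .$$
The table $\mathcal Q$ does not depend on the plant and is not counted in $S$. It is exponentially large, and the search through it may be exponentially long.

### 4.3 Realization without a table

**Lemma 5.** *Let $m\ge C$, $1\le T\le m/\log m$ and $R=\lceil C(m/T)\log^2m\rceil$. Let $g$ be orthogonal and $U=g\Omega$, where $\Omega$ is diagonal with independent uniform phases. Let $V$ be an independent $m\times R$ matrix of independent random signs. With probability at least $\frac12$,*
$$W=\frac1{RT}\sum_{j=0}^{T-1}U^jVV^\top U^{-j}\quad\text{satisfies}\quad\|W-I\|\le\frac1{300}.$$

*Proof.* We first use the resampling argument of [16]. Let $N$ count the eigenvalues of $U$ in a closed arc $J$ of normalized length $1/(2T)$. Then $N=\sum_i\nu_i$, where $\nu_i=\langle\mathbf e_i,1_J(U)\mathbf e_i\rangle$.

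For $j\ge1$, the moment $\langle\mathbf e_i,U^j\mathbf e_i\rangle$ is a polynomial in the $i$th phase with no constant term. Averaging over that phase therefore makes the spectral measure of $\mathbf e_i$ uniform, and gives $\nu_i$ the mean $1/(2T)$.

Let $N_i$ be the count after resampling the $i$th phase. Then $N\le N_i+2$. Indeed, $N$ counts the eigenvalues above a threshold of the Hermitian part of a fixed scalar multiple of $U$, and this part changes by rank at most two. Hence, for $t\ge0$,
$$\mathbb E[Ne^{tN}]\le e^{2t}\sum_i\mathbb E[\nu_ie^{tN_i}]=\frac m{2T}e^{2t}\,\mathbb Ee^{tN}.$$
Integration gives $\mathbb Ee^N\le e^{2m/T}$. Divide the circle into $2T$ equal arcs. With probability at least $\frac34$, each contains at most $N_0=\lceil2m/T+\ln8m\rceil=O(m/T)$ eigenvalues. Fix such an $\Omega$.

The eigenvalues $\lambda_a$ split into $2N_0$ families with normalized spacing at least $1/(2T)$. For each family, the large sieve inequality [17] gives $\sum_a|\sum_{j<T}c_j\lambda_a^j|^2\le(T+2T)\|c\|^2$. Thus the matrix $E=(\lambda_a^j)$ satisfies $\|E\|^2\le6TN_0$.

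In an eigenbasis of $U$, the matrix $W$ is the average of $R$ independent copies of $X=T^{-1}\Lambda EE^*\Lambda^*$. Here $\Lambda$ is diagonal and contains the coordinates of a random sign vector. We have $\mathbb EX=I$ and $\|X\|\le\operatorname{tr}X=m$.

By Hoeffding's inequality, $\|X\|\le b:=O(N_0\log m)$ except with probability $m^{-4}$. Replace $X$ by zero on that event. This moves its mean by at most $m^{-3}$ and changes $W$ with probability at most $Rm^{-4}$. By the matrix Bernstein inequality [18], the truncated average deviates from its mean by more than $t\le1$ with probability at most $2me^{-cRt^2/b}$. Take $t=1/400$. ∎

**Theorem 4.** *Let $n=m\ge C$, $L\le m^{-C}$ and $1\le T\le m/\log m$. Radius $C(TL)^2$ is attained by an untuned controller with no table. It stores $O(m^2T^{-1}\log^4m)$ numbers of $O(\log(1/L))$ bits, and performs $O(m^2T^{-1}\log^4m)$ arithmetic operations per sample.*

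*Proof.* The controller keeps a candidate $(\Omega,V)$, with phases on a grid of spacing at most $L$. Rounding the phases changes $W$ by at most $2TmL$. By Lemma 5, some candidate is therefore *good*, meaning that $\|W-I\|\le\frac1{200}$.

On adopting a candidate, the controller measures and stores $H_i=V^\top U^iV$ for $1\le i<2T$. This takes $O(RT)$ probes of amplitude $1/m$. The errors are $m^{O(1)}L$, which is negligible below.

In each round, take $\alpha,\eta,\Delta,b_0$ as in Theorem 3, and compute
$$o_i=V^\top U^ib_0,\qquad c_l=\sum_{i=0}^{T-1}H_{l+i+1}^*o_i,\qquad q=\frac1{(RT)^2}\sum_{l=0}^{T-1}U^lVc_l .$$
The $o_i$ take $O(T)$ probes, and all $c_l$ are updated as each $o_i$ arrives. The last sum takes $O(T)$ probes by Horner's rule.

Finally, measure $Uq$. Reject the candidate if the result is farther than $\frac1{40}$ from $b_0$, or if a vector to be probed has norm above $2$. On rejection, adopt the next candidate in lexicographic order. Otherwise $v_j=\|\Delta\|\operatorname{Re}(\Omega q)$ satisfies (4).

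It remains to show that a good candidate is never rejected. Since $H_i^*=V^\top U^{-i}V$, exact computation gives $q=WU^{-1}W'b_0$, where $W'=U^{1-T}WU^{T-1}$. Thus $\|Uq-b_0\|\le0.011$.

To bound the errors, consider the maps
$$\mathcal Ob=(RT)^{-1/2}(V^\top U^ib)_i,\qquad \mathcal Cc=(RT)^{-1/2}\sum_lU^lVc_l .$$
Both have norm $\|W\|^{1/2}$, and the computation is $q=\mathcal C(\mathcal C^*U^{-1}\mathcal O^*)\mathcal Ob_0$. An error in the first pass enters through a shifted truncation of $\mathcal O$. Each Horner partial sum is $\mathcal C$ applied to a shifted truncation of its input, and Horner errors propagate unitarily.

Consequently all probed vectors have norm below $2$, and the total error is at most $4T\eta=0.008$. The test is passed, and Lemma 3 applies. Storage and work per sample are $O(mR+TR^2)$. ∎

If random bits are available, the candidates can be drawn as in Lemma 5. The expected number tried is then at most two.

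### 4.4 Underactuated plants

A probe compatible with radius $r$ reveals $g$ to precision about $L^2/r$. A large initial probe reveals it to precision about $L$. Regulation needs precision $r$. The controller will therefore store only the digits between $L^2/r$ and $r$, and only those between $L$ and $r$ must be tuned.

**Theorem 5.** *Let $n>m$, $L\le c_n$ and $C_nL^2\le r\le L$. There is a controller of radius $r$ with*
$$B\le D\log(L/r)+C_n,\qquad S\le2D\log(L/r)+Cn\log(1/L).$$

*Proof.* Choose a set $J$ of $m$ rows of $g$ whose submatrix $G$ has the largest absolute determinant. The set $J$ is part of the tuning. Let $a_1,\dots,a_m$ be the columns of $gG^{-1}$. The rows indexed by $J$ form the identity. By Cramer's rule, the other $D$ entries lie in $[-1,1]$. Hence $\|G^{-1}\|=\|gG^{-1}\|\le n$.

The controller first probes $\mathbf e_1,\dots,\mathbf e_m$ at amplitude $1$. It stores an estimate $\hat G$, with entries rounded to multiples of $L^{1/m}$. This takes $m\log(1/L)+O_n(1)$ bits, and $\|\hat G-G\|=O_n(L^{1/m})$.

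*Measuring one column.* Fix $\alpha\le1/n$ and start from $q=0$. Probe $q$, and let $\tilde y_J$ be the rows $J$ of the result. Replace $q$ by the projection of $q+\hat G^{-1}(\mathbf e_l-\tilde y_J)$ onto the ball of radius $n$.

Each step multiplies the distance to $G^{-1}\mathbf e_l$ by $O_n(L^{1/m})$ and adds $O_n(L/\alpha)$. After $m$ steps, one more probe returns $a_l$ with error at most $E(\alpha)=C_nL/\alpha$. Only a bounded number of working vectors is used.

*Storing the missing digits.* Let $L^2\le\delta\le c_nL$, and put $M(\alpha)=\lceil2E(\alpha)/\delta\rceil+2$. For each of the $D$ entries $a$, such a measurement confines $\lfloor a/\delta\rfloor$ to at most $M(\alpha)$ consecutive integers. Its residue modulo $M(\alpha)$ then determines it.

The tuning supplies the residues modulo $M(1/n)=O_n(L/\delta)$. In an initial phase, the controller measures one column at a time at amplitude $1/n$ and recovers its integers. It overwrites their residues by those modulo $M(\delta/L)=O_n(L^2/\delta^2)$. From then on, probes of amplitude $\delta/L$ recover any column as a vector $\hat a_l$ with $\|\hat a_l-a_l\|\le\sqrt n\,\delta$.

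*Regulation.* Use rounds of length $h=(1+2m(m+1))L$, and store $y_j$ and $p'=4\operatorname{sat}(p_j/4)$. If $\limsup\|x_\perp\|\le1$, the unactuated part of $p_j$ eventually has norm at most $2$. Whenever $p'\ne p_j$, we then have $\|g^\top p'\|\ge2$. In both cases $\operatorname{sat}(g^\top p'/h)=\operatorname{sat}(g^\top p_j/h)$.

In each round, recover the columns one at a time, keeping only their inner products with $p'$ and $y_j$. For $b\in\{p',y_j\}$, put $\Phi(b)=\hat G^\top(\langle\hat a_l,b\rangle)_l$. Since $g^\top b=G^\top(\langle a_l,b\rangle)_l$ and $\|b\|\le5$,
$$\|\Phi(b)-g^\top b\|\le O_n(L^{1/m})\|g^\top b\|+O_n(\delta).$$
Return $v_j=-\operatorname{sat}(\Phi(p')/h)-\Phi(y_j)$. The inequality
$$\|\operatorname{sat}a'-\operatorname{sat}a\|\le\frac{2\|a'-a\|}{\max(1,\|a\|)}$$
gives (4) with $\varepsilon=O_n(\delta/L)$, which also bounds the probes. Lemma 3 gives radius $O_n(\delta)$.

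Take $\delta$ to be a small dimension-dependent multiple of $r$. The tuned residues take $D\log(L/r)+O_n(1)$ bits, and the stored ones take $2D\log(L/r)+O_n(1)$ bits. Everything else takes $O(n\log(1/L))$ bits, which absorbs the $O_n(1)$ terms for $L\le c_n$. ∎

**Remark 4.** The tuning bounds of Theorems 2 and 5 agree in every dimension, up to a term independent of $L$ and $r$. The memory bounds agree to leading order when $D\log(L/r)\gg n\log(1/L)$, which requires both $m$ and $n-m$ to be large.

**Remark 5.** For $B=0$ and small $L$, Theorem 2 gives $r\ge cL/(\beta\sqrt m)$, whatever the memory. This order in $L$ is attained. Initial probes give $\hat g=g+O(\sqrt mL)$. Using $\Phi(b)=\hat g^\top b$ and $h=\lceil C\sqrt m\rceil L$, with no further probes, Lemma 3 gives radius $O(\sqrt mL)$.

## 5 Conclusion

For constant input matrices with orthonormal columns, this paper has quantified how far fast sampling can replace identification in deterministic sample-and-hold control. With full actuation, memory and sampling rate are interchangeable over the range in Remark 3. With fewer inputs than states and bounded inputs, accuracy better than first order in $L$ requires calibration from outside the loop. In high dimension, to leading order, the calibration must supply half of the stored digits, and the other half can be learned.

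The lower bounds extend to the larger class of [1]. The matching controllers are proved only under Assumption 1 and with exact measurements. The optimal tradeoffs for general or state-dependent input matrices, and for noisy sensors, are not determined here.
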